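# On Optimally Thresholding Metaclass Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trained multi-class classifier can be adapted to new costs by arranging its $n$ classes in a balanced binary tree and thresholding a ratio of confidences at each node. The MetaClass algorithm of Deng et al. (2006) chooses these thresholds one at a time. We ask how well they can be chosen together, and answer with matching upper and lower bounds. Under uniform costs, where MetaClass can lose a factor of order $\log n$, we give a polynomial-time approximation scheme. It takes time $n^{\log_2(1/\epsilon)}$ up to a fixed polynomial, and this exponent is optimal under the Strong Exponential Time Hypothesis. Under nonuniform costs there is a sharp transition. Let $\rho$ be the largest ratio between the costs of two errors on the same class. Every approximation ratio above $\rho$ is attainable in polynomial time. Every ratio strictly between $1$ and $\rho$ is attainable in time $n^{O(\log\log n)}$ and, under the Gap Exponential Time Hypothesis, requires time $n^{\Omega(\log\log n)}$.

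**Keywords:** classifier reoptimization, multi-class classification, nested dichotomies, approximation schemes.

## 1 Introduction

We consider tuning a trained classifier to new costs by means of a tree of thresholds. The classifier is given by positive confidence functions $f_1,\dots,f_n$. A *metaclass tree* $T$ is a full binary tree whose leaves are the $n$ classes. For an internal node $v$ with children $v_L$ and $v_R$, let

$$G_v(x)=\frac{\sum_{j\text{ below }v_R}f_j(x)}{\sum_{j\text{ below }v_L}f_j(x)}\ .$$

Given thresholds $\theta_v>0$, an instance $x$ starts at the root and moves from $v$ to $v_L$ if $G_v(x)\le\theta_v$, and to $v_R$ otherwise. The leaf $T_\theta(x)$ that it reaches is the prediction. For a list $S$ of labeled examples $(x_1,y_1),\dots,(x_m,y_m)$ and a cost function $c$, the goal is to choose $\theta$ to minimize

$$\sum_{i=1}^m c\big(y_i,T_\theta(x_i)\big)\ .\tag{1}$$

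Costs are zero on the diagonal and positive elsewhere. They are *uniform* if every error costs 1.

These classifiers come from Deng et al. (2006), whose main subject is the choice of weights for the rule $\operatorname{argmax}_j w_jf_j(x)$. After proving that problem NP-complete, they propose several heuristics. One of them, MetaClass, repeatedly halves the set of classes and solves a two-class problem at each node. Its output is a tree of thresholds, so it is really a heuristic for (1), to which their hardness proof does not apply. To our knowledge, nobody has asked how well (1) itself can be minimized.

With two classes, one scans a sorted list. With more, the nodes interact. An example that is lost at one node can be given up for free at the others. Under nonuniform costs, a lost example also continues down the wrong subtree, where further thresholds determine what it costs. The strength of this second effect is measured by the *spread*

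$$\rho=\max_y\ \max_{j,k\ne y}\ \frac{c(y,j)}{c(y,k)}\ .$$

Uniform costs have spread 1, as do the costs that model a change of class frequencies.

Let $h$ be the depth of $T$, and call $T$ *balanced* if $h=\lceil\log n\rceil$. All logarithms are base 2. Table 1 gives our results for balanced trees.

**Table 1:** Time needed to minimize (1) on a balanced tree. Factors polynomial in the input length and $1/\epsilon$ are omitted. In the last row, $\rho$ and the ratio are fixed. The hypotheses are stated in Section 3.

| Spread | Ratio | Upper bound | Lower bound |
|---|---|---|---|
| any | exact | $m^{\log n}$ | $m^{(1-o(1))\log n}$ (SETH, uniform costs) |
| $1$ | $1+\epsilon$ | $n^{\log(1/\epsilon)}$ | $n^{(1-o(1))\log(1/\epsilon)}$ (SETH) |
| $\rho$ | $(1+\epsilon)\rho$ | $n^{\log(1/\epsilon)}$ | |
| $\rho$ | in $(1,\rho)$ | $n^{\log\log n+O(1)}$ | $n^{\Omega(\log\log n)}$ (Gap-ETH) |

For example, suppose that errors cost between 1 and 10, as in the experiments of Deng et al. Then ratio 10.1 is attainable in polynomial time, by an algorithm that disregards which wrong class is predicted. Under Gap-ETH, no polynomial-time algorithm guarantees ratio 9.9. Yet barely superpolynomial time suffices for ratio 1.1.

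Section 2 reviews earlier work, and Section 3 proves the lower bounds. Section 4 gives the polynomial-time algorithm, and Section 5 the approximation scheme for nonuniform costs. Section 6 analyzes MetaClass itself, and Section 7 concludes.

## 2 Related Work

Lachiche and Flach (2003) posed multi-class reoptimization as a search for class weights. Deng et al. (2006; see also Bourke et al., 2008) proved it hard and introduced MetaClass, with no guarantee on the cost of its output. Wang and Tang (2012) later reported that MetaClass did not, on average, reduce test cost under random nonuniform cost matrices.

Trees with one leaf per class are also called nested dichotomies (Frank & Kramer, 2004) or label trees. Beygelzimer et al. (2009) studied their statistical consistency, and Busa-Fekete et al. (2019) studied how to choose a tree that is cheap to train. Neither work addresses the complexity of (1).

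For general decision trees, Bennett (1994) and Carreira-Perpiñán and Tavallali (2018) optimize the tests of a fixed tree by local methods. The closest complexity results that we know are those of Harviainen et al. (2025). They show that improving a decision tree by adjusting a given number of thresholds is NP-complete, and they give parameterized exact algorithms. In their trees many leaves may share a label. Our approximation scheme depends on each class having exactly one leaf. Exponents of order $\log\log$ also occur in the proper learning of decision trees (Blanc et al., 2022; Koch et al., 2023), where the difficulty lies in choosing which variables to query. Here both the tree and the quantity tested at each node are given.

We borrow several techniques. Grouping the variables of a formula into blocks is standard (Megiddo & Vishkin, 1988; Pătraşcu & Williams, 2010), as is solving the two subtrees separately once a split is fixed (Nijssen & Fromont, 2007). Gottlieb et al. (2014) remove conflicting examples by a vertex cover, and we use the vertex cover theorem of Nemhauser and Trotter (1975). Enumerating logarithmically many integers with a logarithmic sum is familiar from Chekuri and Khanna (2005). The main new ingredients are the reduction in Section 3.2 and the budget invariant in Section 4.2.

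## 3 Hardness

**Definition 1.** Problem **Rethreshold**
*Given:* a metaclass tree $T$, positive rational confidences $f_j(x_i)$, labels $y_i$, and a rational cost matrix $c$.
*Find:* thresholds minimizing (1).

We write $N$ for the input length and OPT for the minimum. Our reductions start from CNF formulas with $\nu$ variables and $M$ clauses. We state both hypotheses for randomized algorithms with bounded error.

**Definition 2.** **SETH** (Impagliazzo & Paturi, 2001) asserts that for every $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas cannot be decided in time $O(2^{(1-\eta)\nu})$.

**Definition 3.** **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts that for some constants $\gamma,\delta,D>0$, the following task cannot be done in time $O(2^{\gamma\nu})$. Given a 3-CNF formula in which each variable occurs in between 1 and $D$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least $\delta M$ clauses.

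Gap-ETH is often stated with only $M=O(\nu)$. The bound on occurrences then follows from the linear-size reduction of Papadimitriou and Yannakakis (1991).

In both reductions we prescribe the ratios $G_v(x)$ directly. Any positive ratios can be realized. Put mass 1 at the root, let each node $v$ divide its mass between $v_L$ and $v_R$ in the proportion $1:G_v(x)$, and let $f_j(x)$ be the mass at leaf $j$.

Both reductions also divide the variables into $k=\lceil\nu/\ell\rceil$ blocks of length $\ell$, padding the last block if necessary. With $Q=2^\ell$, an assignment is a vector $(t_1,\dots,t_k)\in\{0,\dots,Q-1\}^k$. We write $I(K)$ for the set of blocks that meet clause $K$. An example is *left-labeled* at $v$ if its label is below $v_L$, and *right-labeled* if its label is below $v_R$.

### 3.1 Uniform Costs

**Theorem 1.** *Consider* Rethreshold *on complete binary trees with uniform costs.*

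*(a) Under SETH, for no $\eta>0$ can it be solved exactly in time $m^{(1-\eta)\log n}\operatorname{poly}(N)$. Nor can it be approximated within $1+\epsilon$, with $\epsilon$ part of the input, in time $n^{(1-\eta)\log(1/\epsilon)}\operatorname{poly}(N,1/\epsilon)$.*

*(b) Under Gap-ETH, for every sufficiently small fixed $\epsilon$, a $(1+\epsilon)$-approximation running in time $O((mn)^a)$ must have $a=\Omega(\log(1/\epsilon))$.*

*Proof.* Given a $q$-CNF formula, take the complete tree of depth

$$h=k+\lceil\log M\rceil+\lceil\log q\rceil\ .$$

Call the first $k$ nodes $v_1,\dots,v_k$ of its leftmost path the *spine*. For each $i$, pick a class $r_i$ below the right child of $v_i$. Below the left child of $v_k$, give each clause $K$ its own subtree of depth $\lceil\log q\rceil$. In that subtree, pick a distinct class $y_{K,u}$ for each literal $u$ of $K$.

There are two types of examples.

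**A.** For each clause $K$, literal $u\in K$ and block $i\in I(K)$, define $\psi$ on $\{0,\dots,Q-1\}$ as follows. Let $\psi(t)=t+1$ if $u$ belongs to block $i$ and is true when that block has value $t$, and let $\psi(t)=t$ otherwise. Put $\psi(-1)=0$, so that $\psi$ is nondecreasing. For each $s\in\{0,\dots,Q-1\}$, create $\psi(s)-\psi(s-1)$ examples of class $y_{K,u}$ with ratio $s+1$ at $v_i$.

**B.** For each clause $K$, block $i\in I(K)$ and $s\in\{1,\dots,Q-1\}$, create one example of class $r_i$ with ratio $s+1$ at $v_i$.

At nodes inside a clause subtree, left-labeled examples have ratio 2 and right-labeled examples have ratio 1. At the other nodes off the spine these two values are exchanged. Every ratio not yet specified is 1. In total,

$$m\le(q^2+q)\,QM\ .$$

An example is classified correctly exactly when every node on the path to its label directs it toward that label. We may therefore consider the nodes separately.

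At a node outside the spine and the clause subtrees, threshold 1 directs all examples labeled below it properly. Within a clause subtree, we can send all examples to any one chosen leaf. We cannot be correct on examples of two of its classes, since their ratios are in the wrong order at the node that separates those classes.

At $v_i$, all ratios lie in $\{1,\dots,Q\}$, and right-labeled examples have ratio at least 2. So nothing is lost by assuming $\theta_{v_i}=t_i+1$ with $t_i\in\{0,\dots,Q-1\}$.

Fix such a vector $t$. The number of examples of class $y_{K,u}$ that pass the spine is $\sum_{i\in I(K)}t_i$, plus 1 if $u$ is true under $t$. The best choice of leaf for $K$ thus gives $\sum_{i\in I(K)}t_i$ correct examples of type A, plus 1 if $t$ satisfies $K$. The examples of type B created for $K$ give another $\sum_{i\in I(K)}(Q-1-t_i)$. Hence

$$m-\mathrm{OPT}=(Q-1)\sum_K|I(K)|+\max_t\#\{\text{clauses satisfied by }t\}\ .\tag{2}$$

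For (a), fix $q$ and take $\ell=\lceil\sqrt\nu\,\rceil$. After repeated clauses are removed, $M=O(\nu^q)$. So $\log n$ and $\log(m+1)$ are at most $\sqrt\nu+O(\log\nu)$, and $N=2^{O(\sqrt\nu)}$. By (2), an exact algorithm of the stated speed decides satisfiability in time $2^{(1-\eta)\nu+o(\nu)}$ for every $q$, contradicting SETH. An approximation with $\epsilon=1/(m+1)$ is exact and gives the same contradiction.

For (b), take $q=3$ and let $Q$ be the largest power of two strictly below $\delta/(12\epsilon)$. A $(1+\epsilon)$-approximation exceeds OPT by at most $\epsilon m<\delta M$, so by (2) it distinguishes the two cases of Definition 3. Here $m=O(\nu)$ and $n=O(\nu2^{\nu/\ell})$. Including the construction, the total time is $2^{\max(a,2)\nu/\ell}\operatorname{poly}(\nu)$. Thus $\max(a,2)\ge\gamma\ell$, where $\ell=\log(1/\epsilon)-O(1)$. □

### 3.2 Nonuniform Costs

In the reduction above, a threshold carries $\ell$ bits at the price of a relative gap of about $2^{-\ell}$. With nonuniform costs, we can let $\ell$ grow while keeping the gap constant. Each example will compare every threshold on its path with a random number. Its row of the cost matrix then uses the outcomes to test the assignment that these thresholds encode.

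The obstacle is that different paths may encode different assignments. We therefore need a test that remains valid after conditioning on the path.

**Theorem 2.** *Under Gap-ETH there is an $a>0$ such that, for every rational $\rho>1$ and every $\epsilon>0$, no algorithm approximates* Rethreshold *within $\rho-\epsilon$ in time $n^{a\log\log n}\operatorname{poly}(N)$. This holds even for complete binary trees with all off-diagonal costs in $\{1,\rho\}$.*

*Proof.* Take a formula as in Definition 3, and let $\ell=\lfloor(\log\nu)/7\rfloor$. Then $Q\le\nu^{1/7}$ and $M\ge\nu/3$. Let $T_0$ be the complete tree of depth $k$, and identify its leaves with the strings $z\in\{L,R\}^k$.

A *seed* is a vector $s\in\{1,\dots,Q\}^k$. It represents an instance with ratio $s_i$ at every node of $T_0$ of depth $i-1$. At such a node, a threshold $\theta$ acts through the integer $t=\min(\lfloor\theta\rfloor,Q)$, and the seed goes left exactly when $s_i\le t$. We read $t\bmod Q$ as an assignment to block $i$. Thus, once thresholds are fixed, the path to each leaf encodes an assignment to the whole formula.

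We first show how to estimate any function of $t$ from one comparison. For $\varphi:\{0,\dots,Q\}\to\{0,1\}$ and $r\in\{1,\dots,Q\}$, define

$$\begin{aligned}
\hat\varphi(r,L)&=r\,\varphi(r)-(r-1)\,\varphi(r-1)\ ,\\
\hat\varphi(r,R)&=(Q-r+1)\,\varphi(r-1)-(Q-r)\,\varphi(r)\ .
\end{aligned}$$

These numbers have absolute value at most $Q$. By telescoping,

$$\sum_{r=1}^{t}\hat\varphi(r,L)=t\,\varphi(t)\ ,\qquad\sum_{r=t+1}^{Q}\hat\varphi(r,R)=(Q-t)\,\varphi(t)\ .\tag{3}$$

So for uniform $r$, the estimate has mean $\varphi(t)$ conditioned on *either* outcome of the comparison with $t$.

For a clause $K$ and $i\in I(K)$, let $\varphi_{K,i}(t)$ be 1 if the block assignment $t\bmod Q$ falsifies all literals of $K$ in block $i$, and 0 otherwise. Define

$$X(s,z)=\sum_K\prod_{i\in I(K)}\hat\varphi_{K,i}(s_i,z_i)\ ,\qquad
\kappa(s,z)=\begin{cases}1&\text{if }X(s,z)<\delta M/2\\ \rho&\text{otherwise.}\end{cases}$$

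The number $\kappa(s,z)$ will be the cost of sending seed $s$ to leaf $z$. It does not depend on the thresholds.

Fix arbitrary thresholds on $T_0$, draw $s$ uniformly, and condition on its reaching a leaf $z$ of positive probability. Let $t_1,\dots,t_k$ be the integers on the path to $z$. The conditioning event says that $s_i\le t_i$ when $z_i=L$, and that $s_i>t_i$ when $z_i=R$. This is a product set, so the coordinates of $s$ remain independent and uniform on their intervals. By (3),

$$\mathbb E\,[X(s,z)\mid z]=\sum_K\prod_{i\in I(K)}\varphi_{K,i}(t_i)\ ,$$

which is the number of clauses violated by the assignment on that path.

Each term of $X$ has absolute value at most $Q^3$. Two terms are conditionally independent unless their clauses meet a common block, and each clause shares a block with at most $3\ell D$ clauses. The conditional variance is therefore at most $3\ell DMQ^6$. Chebyshev's inequality gives

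$$\Pr\Big[\,\big|X-\mathbb E[X\mid z]\big|\ge\delta M/2\ \Big|\ z\Big]\le\frac{12\,\ell DQ^6}{\delta^2M}=o(1)\ ,\tag{4}$$

uniformly over all thresholds and leaves, as $\nu\to\infty$.

Suppose that $(t_1,\dots,t_k)$ satisfies the formula. Use threshold $t_i+1/2$ at every node of depth $i-1$. Every conditional mean is then 0, so by (4) the expected cost is $1+o(1)$. Suppose instead that every assignment violates at least $\delta M$ clauses. Whatever the thresholds, every conditional mean is at least $\delta M$, so the expected cost is $\rho-o(1)$.

There are too many seeds to list, so we draw $m=4^k$ of them independently. The thresholds on $T_0$ have at most $(Q+1)^{2^k}$ distinct behaviors. By Hoeffding's inequality, the probability that the average cost of some behavior differs from its expected cost by more than $1/k$ is at most

$$2\,(Q+1)^{2^k}\exp\!\left(-\frac{2\cdot4^k}{\rho^2k^2}\right)=o(1)\ .$$

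It remains to express $\kappa$ as a cost matrix with zero diagonal. Let $T$ be the complete tree of depth $2k+1$, and identify $T_0$ with the top of the root's left subtree. The right subtree has $m$ leaves, and we use a different one as the label of each sampled seed. All ratios other than those at internal nodes of $T_0$ are 1.

For the label $y$ of seed $s$, put $c(y,j)=\kappa(s,z)$ when $j$ lies below the leaf $z$ of $T_0$. Put $c(y,j)=\rho$ for every $j\ne y$ in the right subtree. Rows of unused labels have uniform costs.

All examples go the same way at the root. If they go right, they all reach one leaf and cost $\rho(m-1)$ in total. If they go left, their cost is the one analyzed above. Hence, with probability $1-o(1)$, we have $\mathrm{OPT}\le(1+o(1))m$ in the satisfiable case and $\mathrm{OPT}\ge(\rho-o(1))m$ in the other. A $(\rho-\epsilon)$-approximation distinguishes the two.

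Finally, $\log n=2k+1=(14+o(1))\,\nu/\log\nu$, and the instance is built in time $2^{o(\nu)}$. Since $\log\log n\le\log\nu$ for large $\nu$, the whole procedure takes time at most $2^{(14a+o(1))\nu}$. Taking $a=\gamma/15$ contradicts Gap-ETH. □

## 4 Polynomial-Time Algorithm

Once the threshold at a node is fixed, its two subtrees can be optimized separately. Trying all of the at most $m+1$ splits at each node therefore solves Rethreshold exactly in time $(m+1)^h\operatorname{poly}(N)$. This is the first upper bound in Table 1.

For an approximation, one could try only about $h/\epsilon$ evenly spaced splits per node. This still gives $(h/\epsilon)^h$ combinations along a path, which is superpolynomial when $h=\log n$. We will instead let all the nodes on a path share a single budget of about $h/\epsilon$ steps.

Give example $i$ the weight $\omega_i=\min_{j\ne y_i}c(y_i,j)$, and write $\omega(A)$ for the total weight of a set $A$. Let $E(\theta)$ be the weight of the examples that $\theta$ misclassifies. Then

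$$E(\theta)\ \le\ \sum_i c\big(y_i,T_\theta(x_i)\big)\ \le\ \rho\,E(\theta)\ .\tag{5}$$

In this section we minimize $E$ to within a factor $1+\epsilon$.

### 4.1 Cuts and Their Imbalance

Let $S_v$ be the set of examples whose labels are below $v$. A *cut* of a set $A$ at $v$ is a partition $(A_L,A_R)$ induced by a threshold. Its *imbalance* is

$$\beta=\omega(A_L)-\omega(A\cap S_{v_L})\ ,$$

the weight sent left minus the weight that belongs there. For $\tau\ge0$, let $\operatorname{cut}^+(\tau)$ be the cut with the smallest imbalance that is at least $\tau$. Let $\operatorname{cut}^-(\tau)$ be the cut with the largest imbalance that is at most $-\tau$. Either may fail to exist.

**Lemma 1.** *Consider a cut of $A$ with imbalance $\beta$.*

*(a) It sends weight at least $|\beta|$ to a child that does not contain the correct label.*

*(b) If $0\le\tau\le|\beta|$, then one of $\operatorname{cut}^\pm(\tau)$ exists and differs from it on weight at most $|\beta|-\tau$.*

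*Proof.* We have $\beta=\omega(A_L\setminus S_{v_L})-\omega(A_R\cap S_{v_L})$. Both sets consist of misdirected examples, which gives (a). The left parts of different cuts are nested, so cuts with imbalances $\beta$ and $\beta'$ differ on weight exactly $|\beta-\beta'|$. If $\beta\ge0$, then $\operatorname{cut}^+(\tau)$ exists and has imbalance in $[\tau,\beta]$. The case $\beta<0$ is symmetric. □

### 4.2 The Budget Algorithm

Algorithm 1 discards each example as soon as it is misdirected. It measures imbalance in steps of $\omega(A)/b$, where $b$ is the remaining budget. Taking $j$ steps leaves budget $b-j$ for each child.

```
Input : a node v, a set A ⊆ S_v, and an integer budget b
Output: thresholds below v, and the weight of A that they classify correctly

1  if v is a leaf or A is empty, return ω(A), with arbitrary thresholds
2  foreach j in {0,...,b} and each sign ± for which cut±(j·ω(A)/b) exists do
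3      let (A_L, A_R) be that cut
4      value = Budget(v_L, A_L ∩ S_{v_L}, b−j) + Budget(v_R, A_R ∩ S_{v_R}, b−j)
5  end
6  return the largest value, with the thresholds that attain it
```
**Algorithm 1:** *Budget*

The cuts for $j=0$ always exist. If $j=b$, Lemma 1(a) shows that both recursive calls receive empty sets, so the algorithm never divides by zero.

A smaller budget would seem to make later steps coarser. However, spending budget forces examples to be discarded, and this compensates exactly.

**Lemma 2.** *For every integer $B\ge1$,* Budget$(\text{root},S,B)$ *returns thresholds $\theta$ with*

$$E(\theta)\le\min_{\theta'}E(\theta')+h\,\omega(S)/B\ .$$

*It runs in time $2^h\binom{B+h}{h}\operatorname{poly}(N,B)$.*

*Proof.* Let $\theta^*$ minimize $E$. Working down from the root, we select one of the algorithm's options at each node. The algorithm's answer is at least as good as the solution selected.

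Let $(A_v,b_v)$ be the arguments that our earlier selections pass to $v$. Put $\lambda_v=\omega(A_v)/b_v$, or $\lambda_v=0$ if $A_v$ is empty. Suppose $v$ is internal and $A_v$ is nonempty. Let $\beta$ be the imbalance of the cut that $\theta^*_v$ induces on $A_v$, and let $j=\lfloor|\beta|/\lambda_v\rfloor$. Since $|\beta|\le\omega(A_v)$, we have $j\le b_v$. By Lemma 1(b), one of $\operatorname{cut}^\pm(j\lambda_v)$ differs from the cut of $\theta_v^*$ on weight at most $\lambda_v$. We select it.

By Lemma 1(a), the selected cut discards weight at least $j\lambda_v$. Thus

$$\omega(A_{v_L})+\omega(A_{v_R})\le(b_v-j)\,\lambda_v\ .$$

Both children have budget $b_v-j$, and both sets are empty if this is zero. In either case,

$$\lambda_{v_L}+\lambda_{v_R}\le\lambda_v\ .\tag{6}$$

It follows that the values $\lambda_v$ at any one depth sum to at most $\lambda_{\text{root}}=\omega(S)/B$.

Consider an example that $\theta^*$ classifies correctly and our selection does not. At the node $v$ where it is discarded, it belongs to $A_v$ and the two cuts disagree on it. Such examples therefore have total weight at most $\sum_{v\text{ internal}}\lambda_v\le h\,\omega(S)/B$.

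A call at a given node of depth $d$ is determined by $d$ signs and $d$ nonnegative integers with sum at most $B$. There are at most $2^d\binom{B+d}{d}$ such calls. Each does polynomial work, and the tree has fewer than $2n$ nodes. □

### 4.3 From Additive to Relative Error

Lemma 2 is too weak when the classifier is already accurate. We remedy this by first deciding the easy examples. Say that examples $i$ and $i'$ *conflict* if there is a node $v$ at which $i$ is left-labeled, $i'$ is right-labeled, and $G_v(x_i)\ge G_v(x_{i'})$.

**Lemma 3.** *Some thresholds classify every example in a set correctly if and only if no two of its examples conflict. Such thresholds can be found in polynomial time.*

*Proof.* The requirement on $\theta_v$ is that it be at least the ratio of every left-labeled member and less than the ratio of every right-labeled member. This is possible exactly when there is no conflict at $v$. The requirements at different nodes involve different thresholds. □

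So $\min_\theta E(\theta)$ is the minimum weight of a vertex cover of the conflict graph. Write $\operatorname{vc}(A)$ for this minimum in the subgraph induced by $A$. The theorem of Nemhauser and Trotter (1975) states that the vertex set $S$ of any weighted graph can be partitioned in polynomial time into sets $P$, $H$ and $Z$ such that every neighbor of a vertex of $Z$ lies in $P$, and

$$\operatorname{vc}(S)=\omega(P)+\operatorname{vc}(H)\ ,\qquad\operatorname{vc}(H)\ge\omega(H)/2\ .\tag{7}$$

Given $0<\epsilon\le1$, we compute this partition and run Budget on the examples in $H$ alone, with $B=\lceil2h/\epsilon\rceil$. Let $J\subseteq H$ be the set that it classifies correctly. By Lemma 2 and (7),

$$\omega(H\setminus J)\le\operatorname{vc}(H)+\epsilon\,\omega(H)/2\le(1+\epsilon)\operatorname{vc}(H)\ .$$

The set $J\cup Z$ contains no conflict, so Lemma 3 gives thresholds $\theta$ that are correct on all of it. They satisfy

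$$E(\theta)\le\omega(P)+\omega(H\setminus J)\le(1+\epsilon)\operatorname{vc}(S)\ .$$

By (5), their cost is at most $(1+\epsilon)\rho\cdot\mathrm{OPT}$. For the running time, $(B+h)/h\le4/\epsilon$, so

$$2^h\binom{B+h}{h}\le\left(\frac{8e}{\epsilon}\right)^h\le\left(\frac{22}{\epsilon}\right)^h .$$

We have proved the following.

**Theorem 3.** *For $0<\epsilon\le1$,* Rethreshold *can be approximated deterministically within $(1+\epsilon)\rho$ in time $(22/\epsilon)^h\operatorname{poly}(N,1/\epsilon)$. On balanced trees this is $n^{\log(1/\epsilon)}\operatorname{poly}(N,1/\epsilon)$. In particular, costs of spread 1 admit a polynomial-time approximation scheme on balanced trees.*

Some restriction on depth is necessary. Take the tree whose $j$th internal node has leaf $j$ on its left and all later classes on its right, with one example $x_j$ per class. Given a graph on $\{1,\dots,n\}$, let $x_j$ have ratio 2 at node $j$. For $i>j$, let $x_i$ have ratio 1 there if $ij$ is an edge, and ratio 3 otherwise. The conflict graph is then the given graph. So on unrestricted trees, the uniform-cost problem is as hard to approximate as minimum vertex cover.

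## 5 Approximation Scheme for Nonuniform Costs

To beat the ratio $\rho$, we must follow misdirected examples to their leaves, and (6) no longer holds. We now show that giving every node its own grid of cuts matches Theorem 2.

For any set $A$ of examples started at a node $v$, let $\mathrm{OPT}(v,A)$ be their minimum cost and let $E(v,A)$ be their minimum misclassified weight. By Lemma 3,

$$E(v,A)=\omega(A\setminus S_v)+\operatorname{vc}(A\cap S_v)\ .$$

In (7), the set $P\cup H$ is a vertex cover of at most twice the minimum weight. So in polynomial time we can compute a number $U$ between $E(v,A)$ and $2E(v,A)$. As in (5),

$$U/2\le\mathrm{OPT}(v,A)\le\rho\,U\ .\tag{8}$$

At an internal node, the algorithm sets $\lambda=\epsilon U/(4\rho h)$ and tries $\operatorname{cut}^\pm(j\lambda)$ for all integers $0\le j\le4\rho^2h/\epsilon$. For each cut it recurses on $(v_L,A_L)$ and $(v_R,A_R)$, discarding nothing. It returns the cheapest result.

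Consider optimal thresholds for $(v,A)$, and let $\beta$ be the imbalance of their cut at $v$. A misdirected example costs at least its weight, so Lemma 1(a) and (8) give $|\beta|\le\rho U$. If $U=0$, then $\beta=0$ and the algorithm tries this very cut. Otherwise, Lemma 1(b) with $j=\lfloor|\beta|/\lambda\rfloor$ shows that it tries a cut differing from this one on weight at most $\lambda$.

Use that cut at $v$ and keep the optimal thresholds below it. Only the examples on which the two cuts differ change their cost, and each costs at most $\rho$ times its weight. So for this cut,

$$\mathrm{OPT}(v_L,A_L)+\mathrm{OPT}(v_R,A_R)\le\mathrm{OPT}(v,A)+\rho\lambda\le\Big(1+\frac{\epsilon}{2h}\Big)\mathrm{OPT}(v,A)\ .$$

By induction on the height of $v$, the approximation ratio at the root is at most $(1+\epsilon/(2h))^h$. For $\epsilon\le1$ this is at most $1+\epsilon$. Each call tries at most $10\rho^2h/\epsilon$ cuts, which bounds the running time.

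**Theorem 4.** *For $0<\epsilon\le1$,* Rethreshold *can be approximated deterministically within $1+\epsilon$ in time $(10\rho^2h/\epsilon)^h\operatorname{poly}(N)$. On balanced trees, with $\rho$ and $\epsilon$ fixed, this is $n^{\log\log n+O(1)}\operatorname{poly}(N)$.*

## 6 The MetaClass Heuristic

Finally, we determine what is lost by choosing thresholds separately. We read MetaClass as passing examples to its recursive calls according to their labels. Under uniform costs, it then chooses $\theta_v$ to misdirect as few examples of $S_v$ as possible.

**Theorem 5.** *Under uniform costs, MetaClass makes at most $h\cdot\mathrm{OPT}$ errors. On the complete tree of depth $h$, its approximation ratio can be at least $h/4$.*

*Proof.* At $v$, MetaClass misdirects no more examples of $S_v$ than an optimal solution's threshold at $v$ does. All the examples misdirected by the latter are errors of that optimal solution. The sets $S_v$ at one depth are disjoint, so each depth contributes at most OPT errors.

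For the lower bound, give each class two *decoys* and one further example for each depth $d\in\{0,\dots,h-1\}$. At a node of depth $d$, a left-labeled example has ratio 3 if it is a decoy and ratio 1 otherwise. A right-labeled example has ratio 2 if it is an example for depth $d$ and ratio 4 otherwise.

If each child has $p$ classes, thresholds in $[3,4)$ misdirect $p$ examples, and every other threshold misdirects at least $2p$. MetaClass therefore loses $n/2$ different examples at each depth, or $hn/2$ in all. Setting every threshold to 1 loses only decoys, of which there are $2n$. □

## 7 Conclusions and Future Work

Optimizing the thresholds of a balanced metaclass tree behaves quite differently from optimizing class weights. The exact problem takes quasipolynomial time, and exhaustive recursion has the optimal exponent under SETH. When the cost of an error depends only on the true class, the logarithmic loss of MetaClass can be reduced to $1+\epsilon$ in polynomial time. When it also depends on the predicted class, the spread of the cost matrix is the exact limit of polynomial-time approximation under Gap-ETH. Every smaller fixed ratio above 1 takes time $n^{\Theta(\log\log n)}$.

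We took the tree as given, and the complexity of choosing it together with its thresholds is open. The reduction of Theorem 2 uses an elaborate cost matrix, so structured costs, such as distances in the tree, may admit better polynomial-time ratios. Our results are worst-case guarantees on the given examples, and we have not evaluated the algorithms experimentally.
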